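# Unbalanced Optimal Transport on a Tree in o(n log n) Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Sato, Yamada, and Kashima showed that the generalized Kantorovich Rubinstein (GKR) distance on a tree with $n$ nodes can be computed in $O(n\log^2 n)$ time. Classical merging techniques speed up their dynamic program to $O(n\log n)$, at which point it is as costly as sorting. We show that the distance itself is cheaper. Suppose that either the masses or the costs are integers of size at most $M$, while the remaining data are arbitrary reals. We compute the exact GKR distance and an optimal coupling on any tree in expected time $O(n\sqrt{\log(nM)}\log\log n)$. The main ingredient is a deterministic $O(m\log\log m)$-time algorithm for path problems with $m$ breakpoints, which needs no integrality assumption.

## 1 Introduction

Unbalanced optimal transport (OT) compares measures whose total masses may differ. Mass can be moved, destroyed, or created, and each action has a price. Sato et al. [15] introduced the GKR distance, in which the prices of destruction and creation depend on the location. Their main algorithmic theorem states that this distance can be computed exactly on a tree metric in $O(n\log^2 n)$ time.

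Their algorithm passes convex piecewise-linear functions from the leaves to the root. One logarithmic factor can be removed by merging these functions more carefully, as was done earlier for related problems [1, 4]. We therefore take $O(n\log n)$ as the bound to beat. The remaining factor is inherent in the approach, because the function at the root encodes the sorted order of $n-1$ arbitrary numbers (Section 4).

We avoid constructing these functions on large subtrees. Along a path, we find a single point on the graph of the derivative without sorting the breakpoints. A few such points suffice to build a small random sketch of the function, accurate near a given guess. Passing sketches between the heavy paths of the tree improves the guess by more than $\sqrt{\log n}$ bits per round, until it is exact.

This paper makes two contributions. **General trees:** If the masses or the costs are polynomially bounded integers, we compute GKR exactly in expected time $O(n\sqrt{\log n}\log\log n)$ (Theorem 8). This covers, for example, unit-mass point sets on any tree with real edge lengths. **Paths with side branches:** For arbitrary real data, we compute GKR deterministically in $O(n\log\log n)$ time on a path with attached subtrees of polylogarithmic size (Corollary 5).

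## 2 Related Work

GKR on a tree is a minimum cost flow problem on the tree plus one extra node, which is a graph of treewidth at most two. Booth and Tarjan [4] solve minimum cost maximum flow on series-parallel networks in $O(n\log n)$ time. Agarwal et al. [1] obtain the same bound for Lipschitz isotonic regression on trees, a quadratic relative of the dual of GKR, using the merging algorithm of Brown and Tarjan [5]. These techniques give Lemma 3 below, which we do not claim as new. We know of no earlier $o(n\log n)$ bound for general trees in either of our integer settings.

On the line, $O(n\log n)$ algorithms are known for the flat metric [9] and for all partial transports between uniform point masses [6]. Angrick et al. [2] extend the latter to $p$-th power costs in $O(pn\log^2 n)$ time. Le and Nguyen [12] give a closed form for a regularized variant of unbalanced OT on trees.

The closest result below $n\log n$ is due to Kolmogorov et al. [11]. They minimize total variation plus convex piecewise-linear unary terms on a path in $O(n\log\log n)$ time, and they also observe a sorting barrier for dynamic programming. With edge flows as variables, their problem covers GKR on a path under the assumptions of [15]. However, it requires pairwise terms with a single kink, a property that is lost when subtrees hang from the path. Theorem 4 removes this requirement.

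We also use several established ideas: heavy paths [16], prune and search [13], running two searches in alternation [7], randomized rounding [14], scaling with proximity bounds [8], and isolation [10].

**Limitations:** For general trees on which both masses and costs are arbitrary reals, we do not improve on $O(n\log n)$. Our results are asymptotic, and we report no experiments.

## 3 Background

**Notations.** Logarithms are binary. The tree $\mathcal T$ has $n$ nodes, root $r$, and path metric $d_{\mathcal T}$. A node $v\ne r$ is joined to its parent $p(v)$ by an edge of length $w_v\ge0$, and $w_r=0$. Sums over $c\to v$ range over the children of $v$. We write $\operatorname{Sgn}(x)$ for the subdifferential of $|x|$.

**Problem 1 (GKR on a tree [15]).** Given masses $a,b\in\mathbb R^n_{\ge0}$ and penalties $\lambda_d,\lambda_c\in\mathbb R^n_{\ge0}$, compute
$$
\mathrm{GKR}(a,b)=\min_{\pi}\ \sum_{u,v}d_{\mathcal T}(u,v)\pi_{uv}+\sum_v\lambda_d(v)\alpha_v+\sum_v\lambda_c(v)\beta_v ,
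$$
where $\pi\ge0$, $\alpha=a-\pi\mathbf 1\ge0$, and $\beta=b-\pi^{\top}\mathbf 1\ge0$.

**Model of computation.** Reals can be added, subtracted, and compared in constant time. They are multiplied only to evaluate the final objective. Integers of $O(\log(nM))$ bits also support multiplication, division, indexing, and uniform sampling. We consider two cases.

- **(I)** The masses are integers at most $M$. Lengths and penalties are real.
- **(II)** Lengths and penalties are integers at most $M$. The masses are real.

## 4 Potentials and Staircases

Call $y\in\mathbb R^n$ a *potential* if $|y_{p(v)}-y_v|\le w_v$ for all $v\neq r$. Define the convex functions
$$
g_v(y)=-a_v\min\{y,\lambda_d(v)\}+b_v\max\{y,-\lambda_c(v)\}.
$$

**Lemma 2.** *We have $\mathrm{GKR}(a,b)=-\min_y\sum_v g_v(y_v)$, where $y$ ranges over potentials. A potential is optimal if and only if there is a flow $x\in\mathbb R^n$ with $x_r=0$ and*
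$$
x_v-\sum_{c\to v}x_c\in\partial g_v(y_v)\quad\text{for all }v, \tag{1}
$$
$$
y_{p(v)}-y_v\in w_v\operatorname{Sgn}(x_v)\quad\text{for all }v\ne r. \tag{2}
$$
*An optimal coupling can be recovered from an optimal potential in $O(n)$ time.*

In dual form, the dynamic program computes
$$
G_v=g_v+\sum_{c\to v}H_c,\qquad H_v(y)=\min_{|y'-y|\le w_v}G_v(y').
$$
The *staircase* of a convex piecewise-linear function $G\colon\mathbb R\to\mathbb R$ is the set $\{(x,y):x\in\partial G(y)\}$. It is a monotone axis-parallel curve that begins and ends with vertical rays. We store its smallest $x$-coordinate and its horizontal *steps*, each with a height and a width.

Adding two functions adds their smallest $x$-coordinates and merges their steps. Passing from $G_v$ to $H_v$ lowers the part $x<0$ by $w_v$ and raises the part $x>0$ by $w_v$. By induction, $(x,y)$ lies on the staircase of $H_v$ exactly when (1) and (2) can be satisfied in the subtree of $v$ with $x_v=x$ and $y_{p(v)}=y$.

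**Lemma 3 (after [1, 4, 15]).** *If the subtree of $v$ has $s$ nodes, then $H_v$ has $O(s)$ steps and can be computed in $O(s\log 2s)$ time. Afterwards, any value of $y_{p(v)}$ can be extended optimally to the subtree in $O(s)$ time.*

**Sorting barrier.** Take a path $v_1,\dots,v_n=r$ with unit lengths. Give $v_1$ large masses and zero penalties, and give all other nodes penalties $n$. When $y_{v_1}=0$, the flow $x_{v_i}$ vanishes exactly when $x_r=\sum_{j>i}(b_{v_j}-a_{v_j})$. The staircase of $G_r$ therefore has vertical segments at these $n-1$ sums, which can be arbitrary reals. Listing it requires $\Omega(n\log n)$ comparisons, even in case (II) with $M=n$.

## 5 Faster Computation of GKR on Tree Metrics

**Summary.** We process small subtrees once by Lemma 3 and split the rest of the tree into heavy paths. Each round sketches the staircases of these paths from the bottom up, and then solves the paths from the top down. The resulting solutions disagree slightly where two paths meet. This disagreement is small relative to the error of the previous round, so the rounds converge quickly. Proofs are given in the appendices.

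**Chains.** We describe a path by a sequence of *gates* that move a point of the plane, starting from the origin. A *horizontal* gate reads $y$ and adds an amount to $x$. A *vertical* gate reads $x$ and adds an amount to $y$. Gate $i$ has a range $[l_i,u_i]$ and a threshold $\theta_i$. A *run* of such a *chain* is a choice of amounts $t_i\in[l_i,u_i]$ such that

- $t_i=l_i$ if gate $i$ reads a value below $\theta_i$, and
- $t_i=u_i$ if it reads a value above $\theta_i$.

The *trace* is the set of end points of all runs. Each gate cuts the current trace along a line, translates the two sides, and reconnects them along that line. Hence the trace of $m$ gates is a monotone axis-parallel arc with $O(m)$ corners.

Consider a downward path in $\mathcal T$, with a staircase given for every child off the path. Its chain begins with a vertical gate of range $[-R,R]$ and threshold $0$, which chooses the potential of the bottom node freely. For each node $v$, from bottom to top, we then append:

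1. a horizontal gate with a one-point range, which adds the smallest $x$-coordinates of the staircases of $g_v$ and of the off-path children of $v$;
2. a horizontal gate of range $[0,h]$ and threshold $\theta$ for each step of width $h$ and height $\theta$ in these staircases;
3. a vertical gate of range $[-w_v,w_v]$ and threshold $0$.

Runs correspond to solutions of (1) and (2) along the path, and each run selects a point on every given staircase. We take $R$ larger than the length of the path plus $\max_i|\theta_i|$. The trace is then the *staircase of the path* with its two rays truncated. For a query at height $y$, we increase $R$ by $|y|$, so that the truncation does not affect the answer.

**Theorem 4.** *Suppose we are given a chain of $m\ge4$ gates, a point $q$, and a coordinate in which some point of the trace agrees with $q$. In deterministic $O(m\log\log m)$ time, we can find a run whose end point agrees with $q$ in that coordinate and, subject to this, is nearest to $q$. If all data in one coordinate are integers, so are the amounts in that coordinate.*

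The algorithm narrows a pair of runs that enclose the answer. To obtain pivots, it searches a prefix of the chain for its median run and stops early. If the answer lies in the interval reached, all of the recursive work was useful. Otherwise, the answer lies on one side of the median, and the gates discarded on the other side pay for the wasted work.

Rooting the tree at an end of a path and combining Lemma 3 with Theorem 4 gives the following.

**Corollary 5.** *Given a path in $\mathcal T$ whose removal leaves components of size at most $K$, Problem 1 with arbitrary real data can be solved in deterministic $O(n\log K+n\log\log n)$ time.*

**Sketches.** Let $z$ denote the *integer coordinate*, which is $x$ in case (I) and $y$ in case (II). The other coordinate is the *real coordinate*. Set
$$
k=2^{\lceil\sqrt{\log(nM)}\,\log\log n\rceil},\qquad J=\lceil\log(nM)\rceil .
$$
If $k^3\ge n$, Lemma 3 already meets our time bound. We therefore assume that $k^3<n$ and that $n$ is large. Then $k\ge\log^7 n$ and $J=O(\log^2 n)$.

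**Lemma 6.** *There is $\delta=O(\sqrt{\log n/k})$ with the following property. Consider the chain of a path with $m=O(n)$ gates, whose $z$-data are integers of size $(nM)^{O(1)}$, and an integer guess $\bar z$ of such size. With probability $1-O(n^{-4})$, in time*
$$O\big(m(\log\log n)^2+Jk^2\log n\big)$$
*we can construct a staircase, called the sketch, with $O(Jk)$ steps and integer $z$-data. For each point $\tilde q$ of the sketch, the staircase of the path has a point $q$ with the same real coordinate and*
$$
|z(q)-z(\tilde q)|\le\delta\,|z(\tilde q)-\bar z| .
$$

**Refining the guesses.** Call a node *large* if its subtree has more than $k^3$ nodes. The large nodes form a tree with at most $n/k^3$ leaves. Joining each of its internal nodes to a child with the largest subtree splits it into at most $n/k^3$ *heavy paths*. A *head* is the top node of a heavy path, other than $r$. A path from the root meets at most $\log n$ heads.

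After the perturbation of Appendix B, we may assume that the optimal flow $x^*$ in case (I), or the optimal potential $y^*$ in case (II), is unique and integral. For a head $c$, let $z_c^*$ be $x_c^*$ in case (I) and $y^*_{p(c)}$ in case (II).

> **Algorithm 1.**
>
> 1. Perturb the real data. Apply Lemma 3 to every maximal subtree without large nodes. Set $\bar z_c=0$ for every head $c$.
> 2. From the bottom up, form the chain of each heavy path, using exact staircases for small children and sketches for large children. If the path has head $c$, sketch it with guess $\bar z_c$.
> 3. Use Theorem 4 to find a run of the root path that ends at $x=0$.
> 4. Visit the heads from the top down. The run of the parent path selects a point $\tilde q_c$ on the sketch of $c$. Query the chain of $c$ at $\tilde q_c$, fixing the real coordinate, and let $q_c$ be the end point found. Set $\tilde z_c=z(\tilde q_c)$ and $d_c=z(q_c)-\tilde z_c$.
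> 5. If $d\ne0$, set $\bar z=\tilde z$ and return to line 2. Otherwise, extend the potentials of the runs to the small subtrees and output them.

Let $\|\cdot\|$ denote the $\ell_1$ norm over the heads in case (I), and the $\ell_\infty$ norm in case (II).

**Lemma 7.** *In every round, $\|\tilde z-z^*\|\le5\log n\,\|d\|$.*

Lemma 6 gives $\|d\|\le\delta\|\tilde z-\bar z\|$, so each round gains $\Omega(\log k)$ bits of $z^*$. This leads to our main result.

**Theorem 8.** *In both cases (I) and (II), Problem 1 can be solved on any tree in time*
$$
O\big(n\sqrt{\log(nM)}\,\log\log n\big)
$$
*in expectation and with probability $1-O(n^{-2})$. The output is always exact, and the running time is always $O(n\log n)$.*

The bound is $o(n\log n)$ whenever $\log M=o\big((\log n/\log\log n)^2\big)$. It applies in particular to the Kantorovich Rubinstein distance, where both penalties are constant.

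**Optimal coupling.** Algorithm 1 returns an optimal potential, so Lemma 2 provides an optimal coupling within the same time bound.

## 6 Conclusion

We showed that GKR on any tree can be computed exactly in $O(n\sqrt{\log n}\log\log n)$ expected time when the masses or the costs are polynomially bounded integers. With real masses, this is faster than any algorithm that constructs the function at the root. It remains open whether $o(n\log n)$ time is possible on all trees without an integrality assumption, and whether linear time is possible with one.

## Appendix A. Proofs

We use the following facts about AVL trees [3]. Split and join take logarithmic time. The union or difference of trees of sizes $s\le s'$ takes $O(s\log(1+s'/s))$ time. These algorithms work by descending from roots and joining, so they also support subtree sums and minima, lazy additions, and persistence by path copying.

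### Proof of Lemma 2

Fix $0\le\alpha\le a$ and $0\le\beta\le b$. By Kantorovich duality, transporting $a-\alpha$ to $b-\beta$ costs $\sup_y y\cdot(a-\alpha-b+\beta)$ over potentials. This supremum is infinite if the totals differ. Linear programming duality lets us minimize over $\alpha$ and $\beta$ first, which gives $\max_y-\sum_v g_v(y_v)$. Conditions (1) and (2) are the optimality conditions of this polyhedral problem, with $x_v$ as the multiplier of the edge above $v$.

Given an optimal $y$, the values of $x_v$ that extend to a solution of (1) and (2) in the subtree of $v$ form an interval. We compute these intervals from the bottom up and choose $x$ from the top down. We then write the left side of (1) as $(b_v-\beta_v)-(a_v-\alpha_v)$ with the smallest feasible $\alpha_v$ and $\beta_v$.

Finally, we match $a-\alpha$ with $b-\beta$ greedily from the bottom up, passing unmatched mass to the parent in linked lists. Each match exhausts a list entry, so this takes $O(n)$ time. Exactly $|x_v|$ units cross the edge above $v$, and the coupling is optimal by complementary slackness. ∎

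### Proof of Lemma 3

Store the steps in an AVL tree, ordered by height, with subtree sums of widths. Each node contributes two steps. Each edge requires a split at $x=0$, which cuts at most one step, followed by two lazy shifts and a join.

Merging groups of $s_1\le s_2$ nodes costs $O(s_1\log(1+s_2/s_1))$. This is at most a constant times
$$(s_1+s_2)\log(s_1+s_2)-s_1\log s_1-s_2\log s_2,$$
which telescopes to $s\log s$.

The split at a node $u$ also yields a minimizer of $G_u$. An optimal extension takes $y_u$ to be the point of $[y_{p(u)}-w_u,\,y_{p(u)}+w_u]$ nearest to this minimizer. ∎

### Proof of Theorem 4

**Brackets.** Let $\xi_i(t)$ be the value read by gate $i$ under amounts $t$. It is nondecreasing in $t$. A *bracket* is a pair of runs $L\le U$, compared componentwise. Breaking all ties downward gives the least run, and breaking them upward gives the greatest run. These form the initial bracket.

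A gate is *live* if $L_i<U_i$ and *dead* otherwise. A live gate is *leading* if all earlier live gates have its direction. We use three facts.

- **(F1)** A live gate satisfies $\xi_i(L)\le\theta_i\le\xi_i(U)$, because $L_i<u_i$ and $U_i>l_i$.
- **(F2)** If the ranges are replaced by $[L_i,U_i]$, every run $t$ of the new chain is a run of the old one. Indeed, $\xi_i(t)<\theta_i$ implies $\xi_i(L)<\theta_i$, so $t_i=L_i=l_i$. The other case is symmetric. In particular, the rule need not be checked at dead gates.
- **(F3)** A leading gate reads $\theta_i$ under all amounts between $L$ and $U$, since no earlier live gate moves the coordinate it reads. Every other live gate has $\xi_i(L)<\xi_i(U)$.

**Weights.** For a gate with $l_i<u_i$, let $\sigma_i(t)$ be $-1$ if $t_i=l_i$, $+1$ if $t_i=u_i$, and $0$ otherwise. The *rank* of a run is $\sum_i\sigma_i(t)$. A live gate has *weight*
$$1+\sigma_i(U)-\sigma_i(L)\in\{1,2,3\},$$
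and a dead gate has weight $0$. Weights never increase when the bracket shrinks.

Replacing $U$ by a run $A$ between $L$ and $U$ lowers the total weight by at least $\operatorname{rank}(U)-\operatorname{rank}(A)$, and symmetrically for $L$. A gate of weight $1$ has interior amounts in both runs. It therefore reads $\theta_i$ in both, and is leading by (F3).

**The procedure Shrink.** Its input is a prefix of the chain and a bracket of total weight $W$ with at least two live gates. It also receives a nondecreasing score $\rho$ and a target $\tau$ with
$$\rho(L)\le\tau\le\rho(U). \tag{3}$$
The score is either the rank or the end point in a lexicographic order. Shrink returns a smaller bracket that still satisfies (3). Its *gain* is the decrease in weight.

*Phase 1* chooses a prefix $P$ and runs $A\le B$ of $P$ between $L$ and $U$. On $P$, the new bracket will be one of $(L,A)$, $(A,B)$, and $(B,U)$.

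**(a)** If $W\le2^{13}$, let $i<j$ be the first two live gates, and let $P$ end at $j$. By (F1), some amount $t_i\in[L_i,U_i]$ makes gate $j$ read $\theta_j$. On these two gates, set $A=(t_i,L_j)$ and $B=(t_i,U_j)$. Each of the three brackets kills a gate.

If $W>2^{13}$, take the longest prefix whose weight $V$ is at most $W/64$. Then $V\ge W/128\ge64$.

**(b)** If at least $V/2$ gates are leading, let $P$ end at the $\lceil V/2\rceil$-th live gate. Let $A=B$ agree with $U$ on the first half of these live gates and with $L$ on the others. This is a run by (F2) and (F3). Each of the three brackets gains at least $V/8$.

**(c)** Otherwise, let $P$ be the prefix of weight $V$. Its gates of weight at least $2$ have total weight at least $V/2$. Thus $\operatorname{rank}(U)-\operatorname{rank}(L)\ge V/4$ on $P$. Call Shrink on $P$ repeatedly, with the rank as score and the midpoint of these two ranks as target. Stop as soon as the total gain reaches $V/64$, and let $(A,B)$ be the result. Before each call the weight exceeds $3$, so at least two gates are live. The bracket $(A,B)$ gains at least $V/64$. Since it encloses the midpoint, each of $(L,A)$ and $(B,U)$ gains at least $V/8$.

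*Phase 2* extends the pivots to the remaining gates $S$. Extend $A$ to $A^-$ by keeping the amounts of $L$, except that a gate reading above its threshold receives $U_i$. Extend $A$ to $A^+$ by keeping the amounts of $U$, except that a gate reading below its threshold receives $L_i$. Both are runs by (F2), and induction along $S$ gives $L\le A^-\le A^+\le U$.

At least one of the brackets $(A^-,U)$ and $(L,A^+)$ therefore satisfies (3). We compute the two in alternation and adopt the first that is finished and satisfies (3). This takes at most twice the time needed for the adopted bracket. Every gate of $S$ whose amount was changed is dead in that bracket. If $(A^-,U)$ was adopted, we repeat the test inside it with pivot $B$.

**Implementation.** Keep the live gates in order in a persistent AVL tree. Each gate stores its two amounts and its two slacks, $\theta_i-\xi_i(L)$ and $\xi_i(U)-\theta_i$. For each direction, a subtree stores its count, weight, minimum slacks, and lazy additions to slacks. Each call reports the changes in the end points and ranks of its two runs. When a bracket is adopted, the amounts of its newly dead gates are written to an array.

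Finding $P$, splitting it off, and joining it back take $O(\log W)$ time. In case (c) with outcome $(A,B)$, the recursion already supplies the tree for $P$. In all other outcomes of (b) and (c), we rebuild that tree in $O(V)$ time from its old version. The amounts of $A$ and $B$ are given explicitly or are found in the returned tree and the array. The new slacks follow from prefix sums of the changes in amounts.

To compute $A^-$, traverse the tree of $S$ from left to right, carrying the current displacement from $L$. If this displacement makes no lower slack in a subtree negative, apply it lazily and skip the subtree. Otherwise, the subtree contains a gate that changes, and we descend. Afterwards, delete the changed gates. The computation of $A^+$ is symmetric.

Only ancestors of changed gates and their children are visited. An AVL tree of size at most $W$ has $O(W/1.6^h)$ nodes of height $h$, and $j$ nodes have at most $j$ ancestors of each height. A test that changes $j$ gates therefore costs
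$$O\Big((j+1)\log\frac{2W}{j+1}\Big).$$
This is $O(W)$. Since $\log s\le\ell+s2^{-\ell}$, taking $\ell=\log\log W$ shows that for large $W$ it is also
$$O(j\log\log W+W/\log W). \tag{4}$$

**Running time.** Let $\gamma(W)=c_0\log\log(4W)$. We show by induction on $W$ that a call with gain $D$ takes time at most
$$
\gamma(W)\,D\qquad\text{and at most}\qquad\gamma(W)\,W/64+c_1W. \tag{5}
$$
Here $c_1$ bounds the constants in the linear-time operations above, and $c_0$ is sufficiently large in terms of $c_1$. Case (a) takes constant time and has $D\ge1$.

In the other cases, let $D_P$ and $D_S$ be the gains on $P$ and $S$. We claim that the recursion and rebuilding on $P$ together cost at most $\gamma(V)D_P$.

- In case (b), the cost is $O(V)$ and $D_P\ge V/8$.
- In case (c) with outcome $(A,B)$, nothing is rebuilt. The claim follows by summing the first bound of (5) over the recursive calls.
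- In case (c) with another outcome, all calls except the last gain less than $V/64$ in total. Apply the first bound of (5) to them and the second bound to the last call. Including rebuilding, the cost is at most $\gamma(V)V/32+2c_1V\le\gamma(V)V/8\le\gamma(V)D_P$.

By (4), the whole call costs at most
$$\gamma(W/64)\,D_P+O(D_S\log\log W+W/\log W).$$
We have $D_P=\Omega(W)$ and $\gamma(W)-\gamma(W/64)=\Omega(c_0/\log W)$. This gives the first bound of (5) for large $c_0$. The second bound holds in case (b) because the cost is $O(W)$. It holds in case (c) because $D_P\le W/64$ and the work outside $P$ is $O(W)$.

**Answering the query.** By symmetry, suppose that the $x$-coordinate is fixed. Use the end point as score, ordered first by $x$ and then by $y$, with target $q$. If (3) fails initially, the least or the greatest run is the answer. Otherwise, call Shrink until at most one gate is live. The total gain is at most $3m$, so this takes $O(m\log\log m)$ time.

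By (F3), the remaining gate can take any amount in its bracket, which moves the end point along a segment. If the segment is vertical or a point, it contains $q$ by (3). If it is horizontal at height $y_0$, we choose $(q_x,y_0)$. When $y_0>q_y$, condition (3) forces the segment to begin strictly to the left of $q_x$, so the trace has no lower point over $q_x$. The case $y_0<q_y$ is symmetric.

All amounts arise by additions and subtractions within one coordinate, which proves the integrality claim. ∎

### Proof of Lemma 6

**Cutting the trace.** We cut the trace at every value $\bar z\pm2^j$, $j\ge0$, inside its $z$-range. This gives $O(J)$ pieces. Each piece either has $z$-extent at most $2$, or has extent at most $|z-\bar z|$ for every $z$ in its range.

The cuts are found recursively. Theorem 4 gives a run at the middle cut, which divides the current bracket in two. We *normalize* each half in linear time by restricting the ranges to the bracket, subtracting the lower run, deleting dead gates, and merging the leading gates into one. By (F2) and (F3), the trace of the normalized chain is a translate of the corresponding subarc.

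The runs found in this way lift to an increasing sequence of runs of the original chain, by distributing merged amounts greedily. A non-leading gate of a piece is an original gate. By (F1) and (F3), its reading increases strictly across the piece, over an interval that contains its threshold. This happens in at most two pieces of each recursion level. Each of the $O(\log J)$ levels thus has $O(m+J)$ gates, and the total time is $O((m+J)(\log\log n)^2)$.

**Stability.** Call two staircases with the same $x$-range *$e$-close* if their heights differ by at most $e$ over all but finitely many $x$. In terms of right derivatives, this is equivalent to
$$\tilde G'(y-e)\le G'(y)\le\tilde G'(y+e)\quad\text{for all }y.$$
Each point of either staircase is then within vertical distance $e$ of the other.

The first form shows that applying the same vertical gate preserves closeness. The second shows that closeness is preserved by horizontal gates with equal ranges and thresholds at most $e$ apart. Let $\Gamma$ denote the staircase of end points of a chain when runs may start anywhere on the $y$-axis. By induction, moving each horizontal threshold by at most $e$ changes $\Gamma$ into an $e$-close staircase.

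**Sketching one piece.** Normalized chains are symmetric in the two coordinates, so we may assume $z=y$. The ranges are $[0,h_i]$, and the trace goes from $(0,0)$ to some $(X,Y)$. The horizontal thresholds lie in $[0,Y]$ by (F1). Since $\Gamma$ has $x$-range $[0,X]$ and contains the trace, it consists of the trace and two vertical rays.

Let $\eta=\max\{1,\lceil Y/k\rceil\}$. Round the horizontal thresholds down to multiples of $\eta$. For each vertical gate independently, round $h_i$ up or down to a multiple $\tilde h_i$ of $\eta$, so that $\mathbb E\tilde h_i=h_i$. Let $\tilde\Gamma$ be the staircase of the rounded chain. If $Y\le k$, nothing changes and there is no error.

Otherwise, fix a run $t$ for each corner of $\Gamma$, independently of the rounding. Obtain $\tilde t$ by multiplying each vertical amount by $\tilde h_i/h_i$. The differences $\tilde t_i-t_i$ are independent, have mean zero, and are bounded by $\eta$. Their variances sum to at most $\eta\sum h_i=\eta Y\le k\eta^2$, where the sum is over vertical gates.

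Bernstein's inequality bounds the probability that a given prefix sum of these differences exceeds $e$ in absolute value by
$$2\exp\Big(-\frac{e^2}{2k\eta^2+2\eta e/3}\Big).$$
Take $e=C\eta\sqrt{k\log n}$ for a large constant $C$. With probability $1-n^{-5}$, all $O(n^2)$ prefix sums, for the chosen runs and for the greatest run, are at most $e$ in absolute value.

On this event, $\tilde t$ is a run of the chain with rounded vertical ranges in which each original horizontal threshold is moved by the prefix sum preceding it. Indeed, every gate then sees the same difference between reading and threshold as under $t$, and amounts at an end of their range remain there. These moved thresholds are within $e+\eta$ of the rounded ones.

By stability, each corner of $\Gamma$ is within vertical distance $2e+\eta$ of $\tilde\Gamma$. Monotonicity extends this bound along every step of $\Gamma$, so the two staircases are $(2e+\eta)$-close. Since $\eta\le2Y/k$, we have $2e+\eta\le\delta Y$ for some $\delta=O(\sqrt{\log n/k})$.

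The rounded vertical ranges sum to at most $Y+e=O(k\eta)$, so only $O(k)$ of them are nonzero. Between consecutive nonzero ones, we merge horizontal gates with equal thresholds, using an array of $k+1$ cells. This leaves $O(k^2)$ gates, and the tree operations of Lemma 3 compute $\tilde\Gamma$ in $O(k^2\log n)$ time. The same computation applies when $Y\le k$.

Finally, clip all heights to $[0,Y]$. This maps $\Gamma$ onto the trace and does not increase vertical distances. The steps of $\tilde\Gamma$ lie at multiples of $\eta$, so its image is an arc from $(0,0)$ to $(X,Y)$ with $O(k)$ corners.

**Assembly.** Concatenate the arcs of all pieces and restore the two rays. Pieces of extent at most $2$ are exact. On every other piece, the error is at most $\delta$ times the extent, hence at most $\delta|z(\tilde q)-\bar z|$. A union bound over the pieces completes the proof. ∎

### Proof of Lemma 7

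The runs select points on the exact staircases of the small subtrees, so they extend to solutions of (1) and (2) there. We obtain values $x_v$ and $y_v$ at all nodes, with mismatches only at the heads.

**Case (I).** Add a node $o$ of potential $0$. Let the arc from $p(v)$ to $v$ carry $x_v$ at cost $w_v|x_v|$. Let the arc from $v$ to $o$ carry the subgradient $f_v\in\partial g_v(y_v)$ selected by our solution, at cost $g_v^*(f_v)$, where $g_v^*$ is the convex conjugate. Call the resulting flow $F$.

The potential $y$ satisfies complementary slackness with $F$ on every arc. Hence $F$ has minimum cost among flows with the same node imbalances. Each head $c$ causes an imbalance of size $|d_c|$ at $p(c)$ and the opposite imbalance at $o$. The flow $x^*$ corresponds to the unique minimum cost circulation $F^*$.

Decompose $F-F^*$ into simple paths and cycles that agree with its sign on every arc. For any cycle flow $Z$ in this decomposition, convexity gives
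$$\operatorname{cost}(F-Z)+\operatorname{cost}(F^*+Z)\le\operatorname{cost}(F)+\operatorname{cost}(F^*).$$
This contradicts the optimality of $F$ and the uniqueness of $F^*$. Thus there are only paths, and their total value is at most $\|d\|_1$.

A simple path visits $o$ at most once. It consists of at most two tree paths and so uses at most $4\log n$ edges above heads. Therefore $\sum_c|x_c-x_c^*|\le4\log n\,\|d\|_1$. The claim follows from $\tilde z_c=x_c-d_c$.

**Case (II).** Here (1) holds everywhere, and (2) holds at a head $c$ with $y_{p(c)}+d_c$ in place of $y_{p(c)}$. Let $s_v$ be the sum of $d_c$ over the heads on the path from $r$ to $v$, and let $e=\|s\|_\infty\le\log n\,\|d\|_\infty$. Then $y'=y-s$ satisfies (1) and (2) for the functions $g_v(\cdot+s_v)$, so it is an optimal potential for them.

Suppose that $\max_v(y_v^*-y_v')>e$, and let $Q$ be the set of nodes attaining this maximum. On an edge from $u\in Q$ to $v\notin Q$, we have $y^*_u-y^*_v>y'_u-y'_v$. It is therefore feasible to lower $y^*$ slightly on $Q$, and also to raise $y'$ slightly on $Q$.

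Since $y^*$ is the unique optimum, the left derivatives of $g_v$ at $y_v^*$ have a negative sum over $Q$. On $Q$ we have $y'_v+s_v<y_v^*$, so the right derivatives at $y_v'+s_v$ also have a negative sum. Raising $y'$ would then decrease its cost, a contradiction.

Together with the symmetric argument, this gives $\|y'-y^*\|_\infty\le e$, and hence $\|y-y^*\|_\infty\le2e$. ∎

### Proof of Theorem 8

**Correctness.** When $d=0$, the runs extend to a solution of (1) and (2) on the whole tree with $x_r=0$. Their potentials, extended by Lemma 3, are therefore optimal, whatever the random choices were.

**Number of rounds.** Suppose that the perturbation and all sketches succeed. Theorem 4 returns a nearest point, so Lemma 6 gives $|d_c|\le\delta|\tilde z_c-\bar z_c|$. By Lemma 7,
$$\|\tilde z-z^*\|\le5\delta\log n\,\big(\|\tilde z-z^*\|+\|\bar z-z^*\|\big).$$
Since $k\ge\log^7 n$, we have $5\delta\log n\le k^{-1/4}/2$ for large $n$. It follows that
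$$\|\tilde z-z^*\|\le k^{-1/4}\|\bar z-z^*\|.$$

All $z$-values are integers of size $(nM)^{O(1)}$. In case (I), they are bounded by the total mass. In case (II), processing a path increases the bound on heights by at most a constant factor and an additive $O(nM)$, and paths are nested only $O(\log n)$ deep.

Thus $\bar z=z^*$ after $O(1+\log(nM)/\log k)$ rounds. In the next round, $\tilde z=\bar z$ and $d=0$.

**Time.** Line 1 takes $O(n\log k)$ time. There are at most $n/k^3$ heavy paths, and $J\log n=O(k)$. Hence the chains of one round have $O(n)$ gates in total, and the additive terms of Lemma 6 sum to $O(n)$. A round therefore takes $O(n(\log\log n)^2)$ time. The total is
$$
O\Big(n\log k+n(\log\log n)^2\Big(1+\frac{\log(nM)}{\log k}\Big)\Big)=O\big(n\sqrt{\log(nM)}\log\log n\big).
$$

These rounds build $O(n)$ sketches, so the perturbation and all sketches succeed with probability $1-O(n^{-2})$. If the time bound is exceeded, we stop and apply Lemma 3 to the whole tree. As $k^3<n$, this gives both the expected bound and the worst-case bound. ∎

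## Appendix B. Preprocessing for Uniqueness

We use the isolation lemma of Klivans and Spielman [10]. Consider any family of distinct linear forms in $N$ variables with integer coefficients of absolute value at most $K$. If the variables are independent and uniform in $\{1,\dots,T\}$, for a suitable $T$ polynomial in $N$, $K$, and $1/\phi$, then the minimum form is unique with probability at least $1-\phi$. We take $\phi=n^{-2}$.

Add $\varepsilon r_i$ to each real input, where the $r_i$ are such random integers and $\varepsilon>0$ is infinitesimal. A perturbed number is stored as a pair and compared lexicographically. The algorithm only adds, subtracts, and compares these numbers, so this costs a constant factor. Its execution is the same as for every sufficiently small real $\varepsilon>0$.

In case (I), the flow is determined by $(\alpha,\beta)$. By total unimodularity, the optimal pairs form a polytope with integer vertices. The objective is a linear form in $(w,\lambda_d,\lambda_c)$ with coefficients $(|x|,\alpha,\beta)$. These coefficients are bounded by $nM$ and determine the pair.

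In case (II), all perturbed masses are positive, so clipping to $[-M,M]$ strictly improves any potential outside $[-M,M]^n$. By total unimodularity, the optimal potentials form a polytope with integer vertices. The objective is a linear form in $(a,b)$ with coefficients $-\min\{y_v,\lambda_d(v)\}$ and $\max\{y_v,-\lambda_c(v)\}$. These coefficients are bounded by $M$ and determine $y$.

In either case, apply the isolation lemma to the bounded integer solutions that are optimal before the perturbation. With probability at least $1-n^{-2}$, the perturbed optimal polytope has a single vertex. The optimum is then unique and integral.

Conditions (1) and (2) are preserved in the limit $\varepsilon\to0$. Dropping the infinitesimal parts of the output therefore gives an optimal potential for the original instance.
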